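# How Nearly Necessary Is the Graphical Condition for Prediction? Rates for Positive Discrete Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spirtes, Glymour, Scheines, Meek, Fienberg and Slate proved that observing X = x and forcing X = x give Y the same distribution conditional on **Z** if no path into X d-connects X and Y given **Z**. They called this condition almost necessary. We give a quantitative converse for every directed acyclic graph on finite-valued variables. Fix the graph and the values x, y, z, and draw the conditional probability tables uniformly, subject to a fixed positive lower bound on their entries. If the condition fails, the probability that the observed and forced probabilities of y agree to within ε is asymptotic, as ε → 0, to a constant times ε(log 1/ε)^m. The exponent of ε is thus 1 for every graph, which is false for linear normal models. The integer m lies between two counts of binary variables that can be read from the graph. These counts determine m when no relevant variable is binary, in which case m = 0, and when the relevant part of the graph is singly connected.

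---

An investigator who has both a survey and an experiment may compare them. The recovery rate among patients who chose a drug can be set beside the rate among patients assigned to it, or the earnings of volunteers for a training program beside the earnings of those enrolled by lottery. If the numbers are close, it is tempting to conclude that the survey was not confounded. The force of that conclusion depends on how easily a confounded system produces such agreement by accident.

There are two questions here: (i) which causal structures guarantee agreement, and (ii) how probable is approximate agreement in the others? Theorem 3 of Spirtes et al. (1992) addresses the first. It gives a sufficient condition on the graph, a form of what became the second rule of Pearl's (1995) calculus. On the second question the authors observe only that, when their condition fails, agreement requires a special constraint on the probabilities.

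Later work has supplied converses of two kinds. Completeness theorems show that the calculus misses no identifiable effect (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), and that when a rule does not apply *some* model violates its conclusion, even for ancestral graphs with selection bias (Chen and Mooij, 2026). Genericity theorems show that accidental independence is confined to a set of measure zero, or to a nowhere dense set (Spirtes, Glymour and Scheines, 1993; Meek, 1995; Boeken, Forré and Mooij, 2024). Neither kind gives a rate. As Meek pointed out, it is the near violations that matter for inference from samples.

Rates have been studied chiefly for partial correlations in linear normal models. Uhler, Raskutti, Bühlmann and Yu (2013) give bounds. Lin, Uhler, Sturmfels and Bühlmann (2014) show that the volumes in question have the form κε^ℓ(log 1/ε)^m, and compute ℓ and m for special families of graphs. For discrete variables, Klimova, Uhler and Rudas (2015) estimate the proportion of distributions with small log-linear interactions. We know of no earlier determination of ℓ for discrete models on arbitrary directed acyclic graphs.

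Our aims are to show that, for positive discrete models, ℓ = 1 whenever the condition of Spirtes et al. fails, and to trace the logarithmic factors to particular binary variables.

## 2. The Path Condition and Its Exceptions

Let X and Y be distinct variables and **Z** a set containing neither. Write P_x for the distribution that results when X is forced to equal x. For fixed values x, y, z, the *prediction error* is

$$\beta=P(y\mid x,z)-P_x(y\mid z).$$

The theorem of Spirtes et al. says that β = 0 in positive distributions under the following hypothesis.

**Path Condition:** Every path that d-connects X and Y given **Z** is out of X.

The simplest structure that violates it, with **Z** empty, is

X ← U → Y,  X → Y

**Figure 1**

Suppose U has three equally probable values, X and Y are binary, and the remaining probabilities are these:

**Table 1**

| u | P(X=1 ∣ u) | P(Y=1 ∣ X=0, u) | P(Y=1 ∣ X=1, u) |
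|---|---|---|---|
| 1 | .25 | .2 | .5 |
| 2 | .50 | .5 | .8 |
| 3 | .75 | .2 | .5 |

Whether X is observed or forced, Y = 1 has probability .3 at X = 0 and .6 at X = 1. Yet no two variables are independent, marginally or given the third. Faithfulness therefore does not exclude accidental agreement.

How common are near accidents? In Figure 1, P(x)β is the covariance of P(x | U) and P(y | x, U). If U is binary, this is a positive multiple of a product of two differences. Either may be small, and for random tables the probability that |β| ≤ ε has order ε log(1/ε). If U has three values, the covariance can be written as a sum of two products, and the order drops to ε.

One might fear much larger probabilities when **Z** is not empty. Consider

X ← U → C ← W → Y,  C → Z,  X → Y

**Figure 2**

In a linear normal model with unit error variances, let δ be the coefficient on C → Z. The bias of the coefficient of X in the regression of Y on X and Z contains the factor δ². With coefficients uniform on [−1, 1], the bias is below ε with probability at least a constant times √ε.

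In discrete models, too, the numerator of β can be quadratic in a parameter, so counting degrees gives no bound better than √ε. We will see that this behavior nevertheless never occurs. For Figure 2 the order is ε(log 1/ε)³ if U, C and W are binary, and ε if each has at least three values.

## 3. Graphical Causal Models with Random Tables

Let G be a directed acyclic graph whose vertices, measured or not, are variables with finitely many values, at least two each. The *table* of a variable V has one *row* θ_V(· | u) for each configuration u of its parents. We assume the Markov and Manipulation Conditions: P is the product of the tables, and P_x is obtained by replacing every row of X by the point mass at x. We add one assumption about how the tables are chosen.

**Random Table Condition:** Fix γ > 0, smaller than the reciprocal of the number of values of each variable. The rows are independent, and each is uniform on the probability vectors whose entries are all at least γ.

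We write Pr for this distribution over tables, and put

$$F(\varepsilon)=\Pr(|\beta|\le\varepsilon).$$

The orders of magnitude below are the same for any prior whose density relative to Pr is bounded above and bounded away from zero.

Suppose the Path Condition fails. The *reduced graph* H is obtained from G in three steps. Delete the edges out of X and out of members of **Z**. Delete the vertices that are not ancestors of {X, Y} ∪ **Z**, counting each vertex as its own ancestor. Keep the connected component of Y.

A variable V outside {X, Y} ∪ **Z** is

- a *bottleneck* if the Path Condition holds once V is deleted from G;
- a *screen* if the Path Condition holds once V is added to **Z**;
- a *switch* if it is a bottleneck and, when the edges into V are deleted from H, the component of V contains neither X, nor Y, nor a parent of V.

Every screen is a bottleneck (Lemma 1 of the Appendix). In Figure 2, U and W are screens and C is a switch. Each property can be checked for a given variable by a few graph searches.

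Let b be the number of binary bottlenecks, and s the number of binary variables that are screens or switches.

## 4. The Probability of Accidental Agreement

### 4.1 Prediction with Covariates

**Theorem 1:** Let G be any directed acyclic graph on finite-valued variables, assume the Markov, Manipulation and Random Table Conditions, and fix x, y, z.

(i) If the Path Condition holds, β = 0 for all tables.

(ii) If it fails, there are a constant κ > 0 and an integer m with s ≤ m ≤ b such that

$$F(\varepsilon)\sim\kappa\,\varepsilon\,(\log 1/\varepsilon)^m\qquad(\varepsilon\to0).$$

Part (i) is the theorem of Spirtes et al. Part (ii) places no restriction on **Z**, which may contain colliders, descendants of X and descendants of Y. The proofs of this and the following results are in the Appendix.

**Corollary:** Under the assumptions of Theorem 1(ii):

(a) If no bottleneck is binary, F(ε) ~ κε. In particular this holds for every graph in which the variables outside {X, Y} ∪ **Z** have at least three values.

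(b) If H has no undirected cycle, F(ε) ~ κε(log 1/ε)^b.

So a confounding path may be arbitrarily long, and may pass through any number of colliders, without affecting the order of F. Only a binary variable on which all of the confounding depends can do so, and each contributes at most one logarithm. By (b), applied to a single path into X, this bound is attained for every b.

The proof measures how far P(y | x, z) can be moved by altering a given set of tables, and enlarges that set from X toward Y. Rows are admitted only when some manipulation of those already admitted makes them irrelevant. That manipulation provides a fixed reference value, relative to which the new rows act linearly. This is why the square root of the linear model does not appear.

### 4.2 Other Manipulations and Conditional Dependence

The upper bound with exponent 1 extends to policies that act on several variables, or that leave a variable partly under the influence of its parents. It also bounds the probability of a near violation of faithfulness.

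**Theorem 2:** Assume the Markov and Random Table Conditions, let **Z** be any set not containing Y, and fix y and z.

(a) Let P′ result from replacing the tables of any set of variables by fixed tables, with P′(z) > 0. Either P(y | z) = P′(y | z) for all tables, or for some n

$$\Pr\big(|P(y\mid z)-P'(y\mid z)|\le\varepsilon\big)=O\big(\varepsilon(\log1/\varepsilon)^n\big).$$

(b) If a variable A is d-connected to Y given **Z**, then for some n

$$\Pr\Big(\max_{a,a'}|P(y\mid a,z)-P(y\mid a',z)|\le\varepsilon\Big)=O\big(\varepsilon(\log1/\varepsilon)^n\big).$$

The graphical condition for invariance in (a) is known (Spirtes, Glymour and Scheines, 1993, ch. 7). What is added here is the rate.

## 5. Experimental Design

Suppose one graph satisfies the Path Condition and a rival graph, with random tables, does not. Learning just that |β| ≤ ε multiplies the odds in favor of the first by 1/F(ε). By Theorem 1 this factor grows like 1/ε, apart from at most b logarithms, whatever the rival graph may be.

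The theorem also indicates how large a validation study should be. Under the rival graph the α-quantile of |β| has order α/(log 1/α)^m as α → 0. The conditioning events have probabilities bounded away from zero. Hence observational and experimental samples of size O(α⁻²(log 1/α)^{2m}) detect the error, at any fixed confidence level, in all but a fraction α of the systems. A bound of order √ε would guarantee this only with samples of order α⁻⁴.

## 6. Conclusion

For positive discrete models, the sense in which the Path Condition is almost necessary can be given by a rate, and the exponent of that rate is the same for all graphs. Several things remain undetermined.

We have not found m for every graph, and it can lie strictly between s and b. Suppose all variables are binary, **Z** is empty, and the structure is

X ← U → A → D → Y,  A ← C → Y

**Figure 3**

Here s = 1 and b = 3. Up to a factor bounded above and away from zero, β is the product of the effect of U on X, the effect of A on D, and Σ_c P(c)a_c d_c. In the sum, a_c is the effect of U on A and d_c the effect of D on Y when C = c, all effects being differences of conditional probabilities. The three factors are independent, and each is within η of zero with probability of order η. So m = 2.

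Our results concern a fixed graph and a fixed γ. The constants may be large, and we make no claim about priors that reach the boundary of the simplex. Finally, Theorem 1 treats one choice of x, y, z at a time. Summing over choices bounds the probability that even one prediction is within ε of the truth, but the probability that all of them are may be of smaller order.

## References

Boeken, P., Forré, P. and Mooij, J. 2024. Are Bayesian networks typically faithful? arXiv:2410.16004.

Chen, L. and Mooij, J. 2026. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Coupé, V. and van der Gaag, L. 1998. Practicable sensitivity analysis of Bayesian belief networks. Technical report, Utrecht University.

Geiger, D., Verma, T. and Pearl, J. 1990. Identifying independence in Bayesian networks. Networks 20, 507-534.

Huang, Y. and Valtorta, M. 2006. Pearl's calculus of intervention is complete. Proceedings of the Conference on Uncertainty in Artificial Intelligence.

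Klimova, A., Uhler, C. and Rudas, T. 2015. Faithfulness and learning hypergraphs from discrete distributions. Computational Statistics and Data Analysis 87, 57-72.

Lauritzen, S., Dawid, A., Larsen, B. and Leimer, H. 1990. Independence properties of directed Markov fields. Networks 20, 491-505.

Lin, S., Uhler, C., Sturmfels, B. and Bühlmann, P. 2014. Hypersurfaces and their singularities in partial correlation testing. Foundations of Computational Mathematics 14, 1079-1116.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. Proceedings of the Conference on Uncertainty in Artificial Intelligence.

Pearl, J. 1995. Causal diagrams for empirical research. Biometrika 82, 669-688.

Shpitser, I. and Pearl, J. 2006. Identification of conditional interventional distributions. Proceedings of the Conference on Uncertainty in Artificial Intelligence.

Spirtes, P., Glymour, C. and Scheines, R. 1993. Causation, Prediction, and Search. Springer-Verlag, New York.

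Spirtes, P., Glymour, C., Scheines, R., Meek, C., Fienberg, S. and Slate, E. 1992. Prediction and experimental design with graphical causal models. Technical report, Carnegie Mellon University.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. 2013. Geometry of the faithfulness assumption in causal inference. Annals of Statistics 41, 436-463.

Watanabe, S. 2009. Algebraic Geometry and Statistical Learning Theory. Cambridge University Press.

## Appendix

We use two published results.

*Moralization* (Lauritzen et al., 1990). X and Y are d-separated by **Z** if and only if **Z** separates them in the moral graph of the ancestors of {X, Y} ∪ **Z**. The moral graph joins any two vertices that are adjacent or have a common child.

*Volume asymptotics* (Watanabe, 2009, §7.1; Lin et al., 2014, §3). Let f be analytic near a compact convex polytope with nonempty interior. Suppose f has a zero in the interior and is not identically zero there. Then the volume of {|f| ≤ ε} in the polytope is asymptotic to κε^ℓ(log 1/ε)^m, for some κ > 0, rational ℓ > 0 and integer m ≥ 0.

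Three familiar ideas also appear. The graphical test for which tables affect a query is due to Geiger, Verma and Pearl (1990). That a posterior is a quotient of affine functions of one table is basic to sensitivity analysis (Coupé and van der Gaag, 1998). Exposing parameters a few at a time is the usual way to bound sublevel sets of polynomials.

A **network** is a directed acyclic graph with a target Y, a value y, and a set of childless **evidence** vertices not containing Y. The other vertices are **ordinary**, and have values and tables as in section 3. An evidence vertex V has a number λ_V(u) ∈ [0, 1] for each configuration u of its parents, regarded as the row (λ_V(u), 1 − λ_V(u)).

The weight of a configuration of the ordinary variables is the product of the corresponding entries θ_V and λ_V. Let N ≤ 1 be the total weight, R the weight of Y = y, and r = R/N.

To **prune** a network is to delete the vertices that are ancestors neither of Y nor of an evidence vertex. A vertex is **linked** if it lies in the component of Y after pruning. Pruned variables sum out, and other components cancel from R/N. So r depends only on the tables of linked vertices.

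Make G a network by deleting the edges out of {X} ∪ **Z**, treating these vertices as evidence for their given values, and keeping the rows that agree with x and z. Its linked part is H. We have r = P(y | x, z), and replacing λ_X by the constant 1 turns r into P_x(y | z).

**Lemma 1:** The Path Condition fails if and only if X is linked. In that case the bottlenecks are the ordinary V ≠ Y in H such that X is not linked in H − V. The screens are those V for which deleting the edges out of V disconnects X from Y in H, or equivalently those that separate X from Y in the moral graph of H. Every screen is a bottleneck.

Proof. A d-connecting path into X uses no edge out of {X} ∪ **Z**. Each of its vertices is an ancestor of {X, Y} ∪ **Z**, and remains so when those edges are deleted. Hence X is linked.

Conversely, suppose X is linked. A childless member of **Z** can be bypassed in the moral graph, since its parents are joined. By moralization, some path d-connects X and Y given **Z** in the graph with the edges deleted. It is into X, and it also d-connects in G.

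The descriptions of bottlenecks and screens follow by applying this equivalence to G − V and to **Z** ∪ {V}. Making a vertex of H evidence does not change which vertices are pruned. Deleting V deletes the edges out of V, so a screen is a bottleneck. Q.E.D.

In Lemmas 2-5 the rows of a network are independent and uniform subject to a lower bound γ, which may be any sufficiently small positive number. An upper bound on the expectation of a nonnegative function then also holds, up to a constant, for every law with bounded density and entries bounded away from zero. The rows of H, and of each network derived from it below, have such a law. The sign ≲ hides constants that depend on the network and γ, but not on ε, η or the values of the rows.

Let K be a set of rows. A **setting** of K assigns arbitrary probability vectors to these rows, zeros allowed, so that N > 0. Whether N > 0 does not depend on the other rows, which are positive. Define

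$$\omega(K)=\max r-\min r,$$

the extrema being over settings of K. This is a function of the rows outside K, and it increases with K. A vertex, or set of vertices, stands for all the rows of its tables.

Since R and N are affine in each row, r is always a weighted average of its values at deterministic settings. So the extrema are attained at deterministic settings, and at those N ≳ 1.

A **block** is a set of rows of a single table. Each weight uses just one row of that table, so R and N are jointly affine in a block. We write Pr_B for probability over the block B with all other rows fixed. We say that K **shuts off** a block B disjoint from K if some fixed setting of K makes r independent of B.

**Lemma 2:** For all η > 0:

(a) If r₀ does not depend on the block B, then Pr_B(|r − r₀| < ηω(B)) ≲ η.

(b) If K shuts off B, then Pr_B(ω(K) < ηω(K ∪ B)) ≲ η.

Proof. An affine function φ of B satisfies

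$$\Pr\nolimits_B(|\varphi|<\eta\max|\varphi|)\lesssim\eta,\tag{1}$$

where the maximum is over the full product of simplices. To see this, normalize the maximum to 1. Either |φ| ≥ 1/2 everywhere, or the gradient is bounded below and the event lies in a slab of width O(η).

For (b), let r₀ be the value of r at the setting that shuts off B. Choose a deterministic setting (k, t*) of K ∪ B at which |r − r₀| ≥ ω(K ∪ B)/2, and put

$$\varphi(t)=R(k,t)-r_0N(k,t).$$

This is affine in the value t of B, because r₀ does not depend on t. We have |φ(t*)| ≳ ω(K ∪ B). For positive t we have |φ(t)| ≤ |r(k, t) − r₀| ≤ ω(K). Now apply (1). Part (a) is the same argument with K empty, using |φ(t)| ≤ |r − r₀|. Q.E.D.

Let ε be small and L = log(1/ε). For a function g of the rows with values in [0, 1], put

$$M(g)=\mathbb E\,\frac1{\max(g,\varepsilon)}.$$

Call g **tame** if M(g) ≲ Lⁿ for some n.

**Lemma 3:** Let g and h take values in [0, 1]. Suppose h does not depend on B, and Pr_B(g < ηh) ≲ η for all η > 0.

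(a) M(g) ≲ L·M(h).

(b) If g ≳ w for some tame w that does not depend on B, then M(g) ≲ (log L)·M(h).

(c) If Pr_B(g < ηh) ≲ η² for all η > 0, then M(g) ≲ M(h).

Proof. Suppose g ≥ cw with c > 0, taking w = 0 in (a) and (c). Put a = max(h, ε) and a₀ = max(cw, ε). Then

$$\mathbb E_B\frac1{\max(g,\varepsilon)}=\int_{a_0}^\infty\Pr\nolimits_B(g<u)\,\frac{du}{u^2}\lesssim\frac{1+\log^+(a/a_0)}{a}.$$

Here the probability was bounded by 1 for u ≥ a, and by O(u/a) for a₀ < u < a, in which case a = h.

Since a/a₀ ≤ 1/ε, this gives (a). With O(u²/a²) in place of O(u/a) the logarithm disappears, which gives (c). For (b), choose n with M(w) ≲ Lⁿ and use

$$\log^+(a/a_0)\le n\log L+L^{-n}a/a_0.$$

This yields M(g) ≲ (log L)M(h) + L⁻ⁿM(w). The last term is bounded, and M(h) ≥ 1. Q.E.D.

**Lemma 4:** In any network, if W is linked then ω(W) is tame.

Proof. Discard the vertices that are not linked. For a set K of vertices, let ∂K be the set of parents of its members that lie outside K. Call K *closed* if it contains all children of its members.

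Suppose K is closed and Y ∉ K. For a configuration σ of ∂K, let r_σ be the value of r conditional on σ in the network with K deleted. We claim that

$$\omega(K)=\max_\sigma r_\sigma-\min_\sigma r_\sigma.\tag{2}$$

Under any setting, summing out K leaves a nonnegative function of σ, so r is an average of the r_σ.

Conversely, given σ, label two values of each ordinary vertex of K as 0 and 1. Let each vertex of K equal 1 (have λ = 1, if it is evidence) when its parents in K equal 1 and its parents in ∂K agree with σ. Let it equal 0 otherwise. Every vertex of K has a directed path within K to an evidence vertex. So this setting conditions on σ and gives r = r_σ. This proves (2).

Start with K = {W}. Stop if Y ∈ K, or if K is closed and Y ∈ ∂K. In the first case we can force Y to either y or another value, and in the second (2) applies, so in both ω(K) = 1. Until then make one of the following moves.

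I. If some V ∈ K has a child outside K, add all children of V.

II. If K is closed and some V ∈ ∂K has a child outside K, add all children of V.

III. If K is closed and contains all children of members of ∂K, add one V ∈ ∂K.

The network is connected, so a move is always available, and each move enlarges K.

For a child C of V, let B(C, j) be the block of rows of C in which V = j. Moves I and II add such blocks one at a time, in any order. In move I, B(C, j) is shut off by forcing V to another value. In move II it is shut off by conditioning on a σ in which V ≠ j. Rows added earlier in the same move are given any fixed positive values.

Move III adds the table of V as one block. It is shut off by making all rows of K uniform, since V then sums out.

Apply Lemmas 2(b) and 3(a) to each block in turn. As M(1) = 1, ω(W) is tame. Q.E.D.

**Lemma 5:** If X is linked, then in H we have M(ω(X)) ≲ L^b(log L)ⁿ for some n.

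Proof. Run the procedure of Lemma 4 from K = {X}. A **witness** for a block is a tame function w, not depending on the block, such that w ≲ ω(K′), where K′ is the set of rows present just before the block is added. By Lemma 3, a block with a witness costs a factor log L, and any block costs at most L. We arrange that each factor L is charged to a different binary bottleneck. Below, K is the set at the start of the move. All claims of tameness come from Lemma 4.

We will twice use the following observation about moves I and II.

(∗) Suppose V is binary, and there are a child C and tame functions g₀, g₁ with these properties: g_j does not depend on any block B(C′, 1 − j), and g_j ≲ ω(K ∪ B(C, j)). Then the move can be made so that at most one block lacks a witness.

Indeed, first add B(C, 1) if it is not already present. Then add the blocks with V = 0, with witness g₁. Finally add the remaining blocks, with witness g₀.

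**Move I.** Here V ∈ K, so its table may be set as we please.

*V has at least three values.* For B(C, j), remove the value j from V and renormalize its rows. The resulting network has the same graph, and its ω(X) is a witness.

*V is binary and not a bottleneck.* For B(C, j), force V = 1 − j. The resulting network has graph H − V, in which X is linked. Its ω(X) is a witness.

*V is a binary bottleneck.* Take an undirected path from Y to V. If the vertex preceding V is a child of V, call it C. Otherwise that vertex is a parent of V, and we let C be any child.

Form a network H_j by deleting V, keeping the rows of its children with V = j, and making every parent of V a parent of C. No vertex of H_j is pruned, since directed paths through V can be redirected through C. By the choice of C, it is linked in H_j. Let g_j be ω(C) computed in H_j. It is tame and involves no row with V = 1 − j.

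It remains to compare g_j with w* = ω(K ∪ B(C, j)). Let r₀ be the value of r in H when V is forced to j. For all values of the table of V and of B(C, j), with the other rows unchanged,

$$|R-r_0N|\le w^*.$$

Let V equal j exactly when its parents have a given configuration u. Take two values of B(C, j) that differ only in the row where the other parents of C have a configuration u′ compatible with u, and subtract the two values of R − r₀N. The result is exactly the change in R − r₀N, computed in H_j, when the row (u, u′) of C is altered in the same way. So altering one row of C in H_j changes R − r₀N by at most 2w*.

In H_j we have R − r₀N = 0 when C keeps its original rows and ignores its new parents. Altering the rows one by one gives |R − r₀N| ≲ w* for every table of C. Dividing by N at the deterministic settings gives g_j ≲ w*. Thus (∗) applies, and we charge V.

**Moves II and III.** Let H* be the network in which K is contracted to a single evidence vertex X* with parents ∂K. All its vertices are linked. By (2), ω(K) equals ω(X*) computed in H*.

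**Move II.**

*V has at least three values.* For B(C, j), write θ_V(i | u) = λ(u)θ′(i | u) for i ≠ j, where λ(u) = 1 − θ_V(j | u). Conditioning on V ≠ j turns H* into a network in which V has table θ′, and a new evidence vertex has the parents of V and the table λ. The change of coordinates is smooth with smooth inverse, so the new rows have bounded density. In this network X* is linked, and ω(X*) is the range of r_σ over those σ with V ≠ j. It is a witness.

*V is binary and not a screen.* For B(C, j), condition on V = 1 − j in H*. This makes V evidence and deletes the edges out of V. Nothing is pruned. Deleting those edges leaves X connected to Y in H, so X* remains linked. The new ω(X*) is the range of r_σ over those σ with V = 1 − j. It is a witness.

*V is a binary screen.* Let H^σ be obtained by deleting K and making all of ∂K evidence for σ, with the edges out of ∂K deleted. Its value of r is r_σ, and its graph does not depend on σ.

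If no child of V outside K is linked in H^σ, then by (2) ω(K) does not depend on their tables. It is tame, since ω(K) ≥ ω(X), so it is a witness for the whole move.

Otherwise let C be such a linked child. Let g_j be ω(C) computed in H^σ for some σ with V = j. Conditioning on σ and varying B(C, j) shows that g_j ≤ ω(K ∪ B(C, j)). Thus (∗) applies, and we charge V. Note that in this case a path joins C to Y without using an edge out of V.

**Move III.**

*∂K has at least two members.* In H*, each member of ∂K has X* as its only child. Let A be the set of ancestors of Y and of the evidence vertices other than X*. It is disjoint from ∂K. Let A₀ be the component of Y in the subgraph on A.

Some edge leaves A₀. Since A contains the parents of its members, that edge is directed from A₀ to a vertex outside A. That vertex has a directed path to X*, which contains exactly one member V′ of ∂K.

Choose V ≠ V′ for the move. Then X* is linked in H* − V. The function ω(X*) of that network is at most ω(K), because a table of X* may ignore V. It is a witness for the table of V.

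*∂K = {V}, and V has at least three values.* Let N_u and R_u be the contributions to N and R of the configuration u of the parents of V, in the network with K and V deleted. Put r₀ = ΣR_u/ΣN_u and a_u = R_u − r₀N_u. Then ω(K ∪ {V}) ≲ max|a_u|, by (2). For every value j,

$$\Big|\sum_u\theta_V(j\mid u)\,a_u\Big|\le\omega(K).$$

Fix all rows except one that maximizes |a_u|. Two entries of that row have a bounded joint density. The event ω(K) < ηω(K ∪ {V}) confines each of them to an interval of length O(η). So Lemma 3(c) applies, and nothing is charged.

*∂K = {V}, and V is binary.* Deleting the edges out of V cuts K off from Y, so V is a screen. We charge V.

**No vertex is charged twice.** After any move at V, all children of V are in K, so no later move I or II occurs at V. After move I or III at V we have V ∈ K, so no later move III occurs at V.

The remaining possibility is a charge in move II followed by one in move III. After the first charge, a member of K is joined to Y by a path using no edge out of V. At any later move III, the vertex following the last member of K on this path is a parent of that member. It lies in ∂K and differs from V. So ∂K ≠ {V}, and there is no second charge.

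Thus at most b blocks cost a factor L. Q.E.D.

**Lemma 6:** If X is linked, then F(ε) ≳ εL^s.

Proof. Work in H. Let R₀ and N₀ be the values of R and N when λ_X is identically 1, and put f = RN₀ − R₀N. Then |β| ≲ |f|. We may assume f is not identically zero.

For each evidence vertex, restrict all its numbers λ(u) to one interval on which their density is bounded below. At the cost of a constant factor we may take them uniform there. Each table then ranges uniformly over a convex set.

Call a polynomial *odd* in a set of tables if it changes sign under a volume-preserving affine involution of their range. We will write f as a product of s + 1 polynomials and assign them disjoint sets of tables. Each factor will be odd in its own tables and will otherwise depend only on tables assigned to earlier factors.

*Screens.* The binary screens are cut vertices between X and Y in the moral graph. So they occur in the same order V₁, …, V_k on every path from X to Y. The variables of a table form a clique. Hence the tables fall into consecutive groups Γ₀, …, Γ_k, where Γ_{i−1} and Γ_i share only the variable V_i and other pairs share none. Summing within groups gives

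$$\begin{pmatrix}R&N\\R_0&N_0\end{pmatrix}=Q_0Q_1\cdots Q_k,\qquad f=\prod_{i=0}^k\det Q_i,$$

where Q_i is a 2 × 2 matrix depending only on Γ_i.

For i ≥ 1, exchanging the two values of V_i in Γ_i changes the sign of det Q_i. The determinant of Q₀ is linear in λ_X and vanishes when λ_X is constant. So it changes sign when all λ_X(u) are reflected in the midpoint of their interval.

*Switches.* For a binary switch U, let its *tail* T_U be its component after the edges into U are deleted, with U itself removed. The tail meets the rest of H only through edges out of U. So U is not a screen, its tail lies in one group, and any two tails are nested or disjoint. Summing out T_U leaves a factor ℓ_U(u). Put d_U = ℓ_U(1) − ℓ_U(0).

Suppose a switch U′ lies in T_U. Every directed path from U to an evidence vertex passes through U′. Otherwise deleting U′ would prune nothing outside T_U, and X would stay linked. Hence the binary switches in the tail of an outermost one lie on a directed path, and their tails form a chain.

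If U′ follows U in this chain, d_U is linear in (ℓ_{U′}(0), ℓ_{U′}(1)). It vanishes when these two numbers are equal, since all remaining descendants of U then sum out. Therefore d_U = q_U d_{U′}, where q_U depends only on the tables of T_U ∖ T_{U′}. For the last member of a chain put q_U = d_U. Each q_U changes sign when the values of U are exchanged in its tables.

Now treat the numbers ℓ_U(0), ℓ_U(1) of the outermost binary switches as indeterminates. If they are equal for some U, then U sums out. Since U is a bottleneck, X is not linked in what remains, and f = 0. So the linear form d_U divides f, and hence divides the determinant det Q_i that involves it.

Let q_i be det Q_i divided by all such forms. Assign it the tables of Γ_i that are outside the tails. The involution used for det Q_i leaves the tails fixed, so q_i is odd. Listing the q_U first and the q_i afterwards gives the required s + 1 factors.

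*The estimate.* Let q be one factor, with the earlier tables fixed, and let 0 < η ≤ 1. Let ψ be q/η truncated to [−1, 1]. It has mean zero because q is odd. The gradient of q is bounded uniformly in the earlier tables. The L¹ Poincaré inequality on a bounded convex domain gives

$$1-\Pr(|q|\le\eta)\le\mathbb E|\psi|\lesssim\mathbb E|\nabla\psi|\lesssim\eta^{-1}\Pr(|q|\le\eta).$$

Hence Pr(|q| ≤ η) ≳ η, uniformly. It follows that |f| is stochastically at most a constant times a product of s + 1 independent uniform variables on [0, 1]. Such a product is at most ε with probability at least εL^s/s!. Q.E.D.

**Proof of Theorem 1.** If the Path Condition holds, X is not linked. Then r does not depend on λ_X, and β = 0.

Suppose it fails. Apply Lemma 2(a) with B the table of X and r₀ = P_x(y | z). This gives F(ε) ≲ εM(ω(X)). By Lemmas 5 and 6,

$$\varepsilon L^s\lesssim F(\varepsilon)\lesssim\varepsilon L^b(\log L)^n.$$

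The function β is analytic near the polytope of admissible tables. It vanishes at the interior point where all rows are uniform, and by the upper bound it is not identically zero. By the volume asymptotics, F(ε) ~ κε^ℓL^m with m an integer. The two bounds force ℓ = 1 and s ≤ m ≤ b. Q.E.D.

**Proof of the Corollary.** In (a), b = 0. For (b), let p be the unique path between X and Y in H, and let V be a bottleneck.

A non-collider on p is a screen, and a collider on p is a switch. If V is off p, consider the unique path from V to p. If it begins with an edge into V, then V is a switch. If it begins with an edge out of V, then no vertex of p is an ancestor of V. Deleting V would then prune no vertex of p, contrary to V being a bottleneck. Hence s = b. Q.E.D.

**Proof of Theorem 2.** Make G a network with evidence **Z**.

(a) If no manipulated variable is linked, the manipulation leaves r unchanged. Otherwise let W be a linked manipulated variable. The number r₀ = P′(y | z) does not depend on the original table of W. By Lemma 2(a) the probability in question is O(εM(ω(W))), and ω(W) is tame by Lemma 4.

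(b) Add an evidence vertex W whose only parent is A. As in Lemma 1, the d-connecting path shows that W is linked. By (2), ω(W) is the maximum in the statement. Finally Pr(ω(W) ≤ ε) ≤ εM(ω(W)), and Lemma 4 applies. Q.E.D.
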